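\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\nn}[1]{\lVert #1\rVert_N}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The Entropy Cost of Koopman Invariance:\\ Sharp Principal Angle Bounds for Local Dictionaries}
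\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal angles between a dictionary and its Koopman image certify the accuracy of a linear model of nonlinear dynamics. This paper determines how small these angles can be made by spatially local dictionaries, for every invertible ergodic measure-preserving map of a standard nonatomic probability space. Under standard regularity conditions, local dictionaries include polynomials, Fourier modes, splines and Ulam cells, as well as all their truncations to a fixed fraction of the modes. If the Kolmogorov--Sinai entropy $h$ is finite, the optimal invariance error of a local dictionary of size $N$ is
\[
\frac{\pi h+o(1)}{\log N},
\]
both in the worst case and in the root-mean-square sense. Thus, when $h>0$, an error $\epsilon$ costs $\exp((\pi h+o(1))/\epsilon)$ local observables, even if the dynamics are known. For $0<h<\infty$ we also prove that the total linear forecast skill over $O(\log N)$ steps is at most $(1+o(1))\log N/(2h)$, and that this is attained. The impossibility results rest on strong subadditivity of von Neumann entropy. The optimal dictionaries are obtained by rotating subspaces along their principal vectors inside a Rokhlin tower.
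\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Koopman methods replace a nonlinear map by a linear operator on observables \cite{mezic}. To compute with this operator, one compresses it to the span of a finite dictionary, as in extended dynamic mode decomposition (EDMD) \cite{edmd}. The span is almost never invariant, and the part of each observable that leaves it is lost at every step.

This loss can now be measured from data. Conradie, Boull\'e, Loiseau, Brunton and Colbrook \cite{source} compute the principal angles between a dictionary space $\V$ and its image $\K\V$. They use the angles to truncate the dictionary, through their principal angle decomposition (PAD), and use related error estimates to tune it. The sine of the largest angle is the worst relative one-step error of the model \cite{proximity}, and pruning algorithms seek large subspaces on which it is small \cite{pruning}. All these procedures aim at a target whose cost has not been known:
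\begin{quote}
\emph{How invariant can a dictionary of a given size be made, and which property of the dynamics sets the limit?}
\end{quote}

The answer depends on the kind of dictionary. Time delays of one observable have at most one nonzero angle, whatever the dynamics. We study dictionaries that work by resolving the state space, which we call \emph{local} (Definition~\ref{def:local}). The definition does not involve the dynamics. It allows a dictionary to be adapted to the system and then pruned, by any method, to a fixed fraction of its size.

For local dictionaries of size $N\to\infty$ and invertible ergodic measure-preserving dynamics, the limit is set by the Kolmogorov--Sinai entropy $h$ alone. When $0<h<\infty$, we prove that: (i) the root-mean-square angle is at least $(\pi h-o(1))/\log N$; (ii) there are local dictionaries, approximating every observable in the limit, whose \emph{largest} angle is $(\pi h+o(1))/\log N$; and (iii) similarly sharp laws govern multi-step forecasts and eigenfunction residuals. Table~\ref{tab} lists the constants. Statements (i) and (ii) also give a formula for entropy in terms of principal angles,
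\begin{equation}\label{eq:formula}
h=\frac1\pi\,\min_{(\V_i)\text{ local}}\ \liminf_{i\to\infty}\ \sin\theta_{\max}(\V_i,\K\V_i)\,\log\dim\V_i .
\end{equation}

\begin{table}[ht]
\centering
\caption{Optimal leading-order performance of local dictionaries of size $N$, for invertible ergodic systems with $0<h<\infty$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Quantity & Optimal value & Result\\
\midrule
Largest or root-mean-square sine of the angles & $\pi h/\log N$ & Theorem~\ref{thm:angle}\\
Mean sine of the angles & $h/\log N$ & Theorem~\ref{thm:skill}\\
Total forecast skill over $O(\log N)$ steps & $\log N/(2h)$ & Theorem~\ref{thm:skill}\\
Residual of a positive fraction of orthonormal modes & $\pi h/\log N$ & Corollary~\ref{cor:prune}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes the setting and reviews earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:budget} bounds the information that a dictionary can hold and applies this to forecasts. Section~\ref{sec:pi} proves the angle bound, and Section~\ref{sec:construct} constructs the optimal dictionaries. Section~\ref{sec:example} illustrates the results and their hypotheses.

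\section{Dynamical systems and dictionaries}\label{sec:setting}

Throughout, $(\X,\omega)$ is a standard nonatomic probability space, and $F:\X\to\X$ is invertible, measure preserving and ergodic. The Koopman operator $\K g=g\circ F$ is unitary on the complex space $L^2=L^2(\X,\omega)$. Partitions are finite and measurable, logarithms are natural, and bounded functions also denote the corresponding multiplication operators.

For a partition $\alpha$, put $\alpha^n=\bigvee_{j=0}^{n-1}F^{-j}\alpha$. Let $h(F,\alpha)$ be its entropy rate and $h=\sup_\alpha h(F,\alpha)$. Write $a=h(F,\alpha)$ and let $\epsilon>0$. By the Shannon--McMillan theorem \cite{shields}, the cells of $\alpha^n$ whose measure lies outside $[e^{-n(a+\epsilon)},e^{-n(a-\epsilon)}]$ have total measure $o(1)$. In particular:
\begin{itemize}
\item[(T1)] some $e^{n(a+o(1))}$ cells of $\alpha^n$ have total measure $1-o(1)$;
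\item[(T2)] any $e^{n(a-\epsilon)}$ cells of $\alpha^n$ have total measure $o(1)$, uniformly in their choice.
\end{itemize}

\subsection{Invariance errors and forecast skill}

Let $\V\subset L^2$ have dimension $N$. An orthonormal basis defines an isometry $J:\mathbb{C}^N\to L^2$ with range $\V$, and $P_\V=JJ^*$ is the orthogonal projection. We regard any linear map $Y:\mathbb{C}^N\to L^2$ as a row of $N$ functions, with Euclidean length $|Y(x)|$ at $x$. For operators with domain $\mathbb{C}^N$ we use the normalized Hilbert--Schmidt inner product and norm,
\[
\langle Y,Y'\rangle_N=N^{-1}\Tr(Y'^*Y),\qquad \nn{Y}=N^{-1/2}\|Y\|_{\HS}.
\]
An operator norm carries no subscript. The \emph{density} of $\V$ is $\rho_\V(x)=|J(x)|^2/N$. It integrates to one and does not depend on the basis.

The principal angles $\theta_1\le\dots\le\theta_N=\theta_{\max}$ between $\V$ and $\K\V$ have as cosines the singular values of $J^*\K J$. Define
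\[
\delta_1(\V)=\frac1N\sum_j\sin\theta_j,\qquad
\delta_2(\V)=\Big(\frac1N\sum_j\sin^2\theta_j\Big)^{1/2},\qquad
\delta_\infty(\V)=\sin\theta_{\max}.
\]
Then $\delta_2=\nn{(I-P_\V)\K J}$ and $\delta_\infty=\|(I-P_\V)\K J\|$ are the root-mean-square and worst-case one-step errors of EDMD in the large-data limit. The \emph{skill} at lag $k$ is
\[
s_k(\V)=\nn{J^*\K^kJ}^2=1-\min_{\mathbf{M}\in\mathbb{C}^{N\times N}}\nn{\K^kJ-J\mathbf{M}}^2 .
\]
It bounds the performance of every linear $k$-step forecast on $\V$, including one fitted separately for each $k$. Note that $s_{-k}=s_k$.

\subsection{Local dictionaries}

We consider sequences $(\V_i)$ with $N_i=\dim\V_i\to\infty$, and usually suppress the index $i$. A sequence is \emph{complete} if $P_{\V_i}\to I$ strongly, which is the usual condition for convergence of EDMD \cite{korda}. Given a partition $\beta$, a space $\Z$ is \emph{$\beta$-piecewise} if $\one_A\Z\subset\Z$ for all $A\in\beta$. Equivalently, $P_\Z$ commutes with every $\one_A$.

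Cutting the functions of $\V$ along $\beta$ gives a $\beta$-piecewise space of dimension at most $|\beta|N$. Locality means that, up to a small error, the factor $|\beta|$ can be replaced by a constant.

\begin{definition}\label{def:local}
The sequence $(\V_i)$ is \emph{local} if there is $\Lambda<\infty$ such that, for every partition $\beta$, there are $\beta$-piecewise spaces $\Z_i$ with
\[
\dim\Z_i\le\Lambda N_i,\qquad \|(I-P_{\Z_i})P_{\V_i}\|_{\HS}^2=o(N_i).
\]
\end{definition}

Locality passes to subsequences. It also passes to arbitrary subspaces $\V_i'\subset\V_i$ with $\dim\V_i'\ge cN_i$, where $c>0$, on replacing $\Lambda$ by $\Lambda/c$.

\begin{lemma}\label{lem:local}
\textup{(a)} The densities of a local sequence are uniformly integrable.

\textup{(b)} Suppose that the densities of $(\V_i)$ are uniformly integrable, and that $\|[f,P_{\V_i}]\|_{\HS}^2=o(N_i)$ for all $f$ in a family of bounded real functions generating the $\sigma$-algebra. Then $(\V_i)$ is local.
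\end{lemma}

\begin{proof}
(a) Let $\nu_i=\rho_{\V_i}\omega$ and suppose the claim fails. Along a subsequence there are sets $E_i$ with $\omega(E_i)\to0$ and $\nu_i(E_i)\ge2\epsilon>0$. Thin the subsequence so that $\nu_i(\bigcup_{j>i}E_j)\le\epsilon$, and remove $\bigcup_{j>i}E_j$ from $E_i$. The $E_i$ are now disjoint, with $\nu_i(E_i)\ge\epsilon$.

Fix an integer $r>\Lambda/\epsilon$. By Lyapunov's theorem, a nonatomic measure with values in a finite-dimensional space has convex range \cite[Thm.~5.5]{rudin}. Applying this to $A\mapsto J_i^*\one_AJ_i$, we split $E_i$ into $r$ sets $E_{i,l}$ with $\|\one_{E_{i,l}}J_i\|^2\le1/r$. Let $\beta$ consist of the sets $A_l=\bigcup_iE_{i,l}$ and the complement of their union, and take $\Z_i$ from Definition~\ref{def:local}. Decomposing $\one_{E_{i,l}}J_i$ along $\one_{E_{i,l}}\Z_i$ and its orthogonal complement gives
\[
\|\one_{E_{i,l}}J_i\|_{\HS}^2\le r^{-1}\dim(\one_{A_l}\Z_i)+\|\one_{E_{i,l}}(I-P_{\Z_i})J_i\|_{\HS}^2 .
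\]
Summing over $l$ yields $\epsilon\le\Lambda/r+o(1)$, a contradiction.

(b) The bounded $f$ with $\|[f,P_\V]\|_{\HS}^2=o(N)$ form a unital $*$-algebra. Since $\|fP_\V\|_{\HS}^2=N\int|f|^2\rho_\V\dd\omega$, uniform integrability makes this algebra closed under bounded pointwise limits. By the monotone class theorem it is $L^\infty$. Hence $Q=\sum_{A\in\beta}\one_AP_\V\one_A$ satisfies $\|Q-P_\V\|_{\HS}^2=o(N)$. Let $\Z$ be the spectral subspace of $Q$ for $[1/2,1]$. It is $\beta$-piecewise, $\dim\Z\le2\Tr Q=2N$, and
\[
\|(I-P_\Z)P_\V\|_{\HS}\le2\|(I-Q)P_\V\|_{\HS}\le2\|P_\V-Q\|_{\HS}.\qedhere
\]
\end{proof}

The commutator condition in (b) holds whenever $f$ multiplies a subspace of $\V$ of codimension $o(N)$ into $\V$. This gives the standard examples.

\paragraph{Ulam dictionaries.} For any $\omega$, take the indicators of nested partitions that generate the $\sigma$-algebra and whose cells have measure at least $c/N$. Then $\rho_\V\le1/c$, and we may use the cell indicators as the functions $f$.

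\paragraph{Polynomials, Fourier modes and splines.} Let $\omega$ have a density bounded above and away from zero on a box or torus. Take tensor-product algebraic or trigonometric polynomials of growing degree, or tensor-product splines of fixed degree on uniform grids. For $f$, use respectively the coordinates, their sines and cosines, and indicators of coordinate slabs. Since $N\rho_\V(x)=\max\{|g(x)|^2:g\in\V,\ \|g\|=1\}$, it suffices to check uniform integrability for Lebesgue measure. There $\rho_\V$ is constant for Fourier modes and bounded for splines, by the inverse inequality. For polynomials on $[-1,1]^d$, Bernstein's bound on Legendre polynomials gives $\rho_\V(x)\le C\prod_j(1-x_j^2)^{-1/2}$.

\subsection{Related work}

\paragraph{Subspace invariance.} Principal angles serve as invariance diagnostics and as a basis for truncation in \cite{source,proximity,pruning}. Residuals of candidate eigenpairs are computed by ResDMD \cite{resdmd}. These methods assess or improve a given dictionary. Our results describe the best outcome available to them within the local class.

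\paragraph{Entropy and dictionary size.} The closest work is that of Hauser and H\"olz \cite{hauser}. They show that the indicator dictionary of a partition $\alpha$ needs at least $e^{n(h(F,\alpha)-\epsilon)}$ elements to forecast $n$ steps, for $n$ beyond a threshold and at an accuracy that both depend on $\alpha$. They ask about general subspaces, and for these they obtain a bound linear in $n$. Theorem~\ref{thm:skill} gives an exponential bound for all local dictionaries at any fixed positive skill. DeSantis and Lin \cite{desantis} show that a fixed finite Koopman model need not determine the entropy. By \eqref{eq:formula}, the optimal rate of refinement does. Logarithmic time scales are also familiar from quantized chaotic maps \cite{benatti}, and sums of skills over lags appear as the average predictability time of \cite{delsole}.

\paragraph{Operator theory.} Voiculescu \cite{voiculescu,survey} first related entropy to finite-rank operators that almost commute with $\K$ and with multiplication operators. His invariant uses positive contractions and the Macaev norm, and he proved that it is comparable to $h$ up to universal constants. Principal angles require orthogonal projections, and the constant $\pi$ arises in that problem. The commutator condition of Lemma~\ref{lem:local} is the F\o lner condition of Szeg\H{o}-type theorems \cite{bedos}.

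\paragraph{Sources of the techniques.} Our use of strong subadditivity resembles entropy bounds for quantum random access codes \cite{nayak}. The constant $\pi$ enters through an inequality of Fej\'er \cite{fejer}, whose link with nilpotent contractions is developed in \cite{hdlh}. Slow rotation along a tower goes back to Berg \cite{berg} and was used for crossed products by Pimsner \cite{pimsner}. Here it must be carried out at the optimal exponential size.

\section{Principal angles and entropy}\label{sec:main}

The assumptions of Section~\ref{sec:setting} remain in force.

\begin{theorem}[Optimal invariance]\label{thm:angle}
\textup{(a)} Every local sequence satisfies
\[
\liminf_{i\to\infty}\ \delta_2(\V_i)\log N_i\ge\pi h .
\]
\textup{(b)} If $h<\infty$, there is a complete local sequence with $\delta_\infty(\V_i)\log N_i\to\pi h$.
\end{theorem}

Since $\delta_2\le\delta_\infty$, this proves \eqref{eq:formula}. It also shows that a worst-case guarantee costs no more, to leading exponential order, than a mean-square one. If $0<h<\infty$, the sequence in (b) contains, for each small $\epsilon$, a dictionary with $\delta_\infty\le\epsilon$ and $N=\exp((\pi h+o(1))/\epsilon)$.

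\begin{theorem}[Optimal forecasts]\label{thm:skill}
Let $h>0$.

\textup{(a)} For every local sequence and every $C>0$,
\[
\limsup_{i\to\infty}\frac1{\log N_i}\sum_{1\le k\le C\log N_i}s_k(\V_i)\le\frac1{2h},
\qquad
\liminf_{i\to\infty}\ \delta_1(\V_i)\log N_i\ge h .
\]
\textup{(b)} If $h<\infty$, one complete local sequence attains equality in both, for all $C\ge1/h$.
\end{theorem}

Because locality is inherited by large subspaces, pruning to a fixed fraction cannot cross the threshold of Theorem~\ref{thm:angle}.

\begin{corollary}[Pruning and residuals]\label{cor:prune}
Let $(\V_i)$ be local and let $0<b<\pi h$.

\textup{(a)} Any subspaces $\V_i'\subset\V_i$ with $\delta_2(\V_i')\le b/\log N_i$ have dimension $o(N_i)$.

\textup{(b)} Any orthonormal families $\{g_j\}\subset\V_i$ with $\|\K g_j-\lambda_jg_j\|\le b/\log N_i$ for some $\lambda_j\in\mathbb{C}$ have $o(N_i)$ members.

\textup{(c)} If $h<\infty$, the spaces of Theorem~\ref{thm:angle}\textup{(b)} have orthonormal bases whose residuals are all at most $(\pi h+o(1))/\log N_i$.
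\end{corollary}

\begin{proof}
If (a) fails, a subsequence of $(\V_i')$ is local with $\log\dim\V_i'\sim\log N_i$, contradicting Theorem~\ref{thm:angle}(a). For (b), apply (a) to the span of the $g_j$. For (c), write $J^*\K J=\mathbf{C}\mathbf{U}$ with $\mathbf{C}\ge0$ and $\mathbf{U}$ unitary. The eigenvalues of $\mathbf{C}$ are the $\cos\theta_j$, and
\begin{equation}\label{eq:polar}
E:=\K J\mathbf{U}^*-J\quad\text{satisfies}\quad E^*E=2(\mathbf{I}-\mathbf{C}).
\end{equation}
If $\mathbf{U}\xi=\lambda\xi$ and $|\xi|=1$, then $\|\K J\xi-\lambda J\xi\|=\|E\xi\|\le\theta_{\max}$.
\end{proof}

The matrix $\mathbf{U}$ is that of measure-preserving EDMD \cite{mpedmd}, so this algorithm attains the optimal residuals on these dictionaries in the large-data limit.

Strongly graded meshes need not be local, by Lemma~\ref{lem:local}(a). An exponential cost persists if the dictionary is exactly piecewise on one fixed partition of positive entropy rate, with arbitrary functions on each cell.

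\begin{proposition}\label{prop:fixed}
Let $\alpha$ be a partition. If each $\V_i$ is $\alpha$-piecewise, $N_i\to\infty$ and $\dist(1,\V_i)\to0$, then $\liminf_i\delta_\infty(\V_i)\log N_i\ge\frac\pi2h(F,\alpha)$.
\end{proposition}

\begin{proof}
Assume $a=h(F,\alpha)>2\epsilon>0$. Let $\phi_k$ be the angle between the unit vector $(\one_w)_{w\in\alpha^k}\in\bigoplus_wL^2$ and the subspace $\bigoplus_w\V$, so that $\phi_0=o(1)$. The vector for $k+1$ is obtained by applying $\K$ to each component and then cutting each component along $\alpha$. The first operation increases the angle by at most $\theta_{\max}$. The second is an isometry that maps $\bigoplus\V$ into $\bigoplus\V$, so it does not increase the angle. Hence $\phi_k\le k\theta_{\max}+o(1)$.

Take $k=\lceil\log N/(a-2\epsilon)\rceil$. The functions $\one_w/\omega(w)^{1/2}$ are orthonormal, so the Shannon--McMillan theorem gives
\[
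\cos^2\phi_k=\sum_w\|P_\V\one_w\|^2\le o(1)+e^{-k(a-\epsilon)}\Tr P_\V=o(1).
\]
Thus $k\theta_{\max}\ge\pi/2-o(1)$. Let $\epsilon\to0$.
\end{proof}

\section{Information bounds for forecasts}\label{sec:budget}

A dictionary of size $N$ holds at most $\log N$ units of information about the state, and following an orbit uses $h$ units per step. This section makes that statement precise.

\subsection{The information budget}

Fix a partition $\alpha$ with $a=h(F,\alpha)>0$. Let $L=L_i\to\infty$ be integers with $L=o(\log N)$, and put
\[
\beta=\alpha^L,\qquad\beta_k=F^{-k}\beta .
\]

\begin{lemma}\label{lem:budget}
Let $Y=Y_i:\mathbb{C}^N\to L^2$ satisfy $\|Y\|\le e^{o(L)}$, and suppose that the functions $|Y(x)|^2/N$ are uniformly integrable. Let $\mathcal{I}$ be an interval of $O(\log N)$ integers. For $k\in\mathcal{I}$, let $\Z_k$ be $\beta_k$-piecewise, with $\max_k\dim\Z_k\le Ne^{o(L)}$. Then
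\[
a\sum_{k\in\mathcal{I}}\nn{P_{\Z_k}Y}^2\le\nn{Y}^2\log N+o(\log N).
\]
\end{lemma}

\begin{proof}
We may pass to a subsequence on which the bounded sequence $\nn{Y}$ converges. If the limit is zero there is nothing to prove. Otherwise rescale so that $\nn{Y}=1$. Let $\nu=N^{-1}|Y|^2\omega$, a probability measure, and put $z_k=\nn{P_{\Z_k}Y}^2$.

For a positive finite-rank operator write $\mathsf{S}(G)=-\Tr G\log G$. For a partition $\xi$, define
\[
G_A=N^{-1}Y^*\one_AY,\qquad H(\xi\mid Y)=\sum_{A\in\xi}\mathsf{S}(G_A)-\mathsf{S}(G_\X).
\]
Strong subadditivity \cite{lieb} states that $\mathsf{S}(\sigma_{123})+\mathsf{S}(\sigma_3)\le\mathsf{S}(\sigma_{13})+\mathsf{S}(\sigma_{23})$ for a density matrix on a triple tensor product and its partial traces. Apply it to the block diagonal matrix with blocks $G_{A\cap A'}$ on $\mathbb{C}^{\xi}\otimes\mathbb{C}^{\xi'}\otimes\mathbb{C}^N$. This gives
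\begin{equation}\label{eq:ssa}
H(\xi\vee\xi'\mid Y)\le H(\xi\mid Y)+H(\xi'\mid Y).
\end{equation}
Since $\Tr G_\X=1$ and $\|G_\X\|\le e^{o(L)}/N$, we have $\log N-o(L)\le\mathsf{S}(G_\X)\le\log N$. Subadditivity of $-t\log t$ gives $\mathsf{S}(G_A)\ge-\nu(A)\log\nu(A)$. With $H_\nu$ denoting Shannon entropy, it follows that
\begin{equation}\label{eq:holevo}
H(\xi\mid Y)\ge H_\nu(\xi)-\log N.
\end{equation}

We next show that, uniformly in $k$,
\begin{equation}\label{eq:block}
H(\beta_k\mid Y)\le(1-z_k)aL+o(L).
\end{equation}
The density operator $\sigma=N^{-1}\sum_{A\in\beta_k}\one_AYY^*\one_A$ has $\mathsf{S}(\sigma)=\sum_A\mathsf{S}(G_A)$, and each of its blocks has rank at most $N$. By (T1) and uniform integrability, a union $X_k$ of at most $e^{aL+o(L)}$ cells of $\beta_k$ has $\nu(X_k)=1-o(1)$. The projections
\[
Q_1=P_{\Z_k},\qquad Q_2=\one_{X_k}(I-P_{\Z_k}),\qquad Q_3=\one_{\X\setminus X_k}(I-P_{\Z_k})
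\]
sum to $I$ and commute with every $\one_A$, $A\in\beta_k$. The operators $Q_j\sigma Q_j$ have traces $t_1=z_k$, $t_2\le1-z_k$ and $t_3=o(1)$. Their ranks are at most $r_1=Ne^{o(L)}$, $r_2=Ne^{aL+o(L)}$ and $r_3=N|\alpha|^L$. Deleting off-diagonal blocks does not decrease entropy, so
\[
\mathsf{S}(\sigma)\le\log3+\sum_jt_j\log r_j\le\log N+(1-z_k)aL+o(L).
\]
This proves \eqref{eq:block}.

Let $\mathcal{I}'$ be a nonempty residue class of $\mathcal{I}$ modulo $L$. Then $\xi=\bigvee_{k\in\mathcal{I}'}\beta_k$ is a translate of $\alpha^n$, where $L\le n=L|\mathcal{I}'|=O(\log N)$. At most $e^{n(a-\epsilon)}$ of its cells have $\nu$-measure above $e^{-n(a-\epsilon)}$. By (T2) and uniform integrability, their total $\nu$-measure is $o(1)$. As $\epsilon$ is arbitrary, $H_\nu(\xi)\ge an-o(\log N)$, uniformly in the class. Now \eqref{eq:ssa}--\eqref{eq:block} give
\[
an-\log N\le aL\sum_{k\in\mathcal{I}'}(1-z_k)+o(\log N),
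\]
that is, $aL\sum_{k\in\mathcal{I}'}z_k\le\log N+o(\log N)$. Sum over the at most $L$ classes and divide by $L$.
\end{proof}

\subsection{Bounding the forecast skill}

Let $(\V_i)$ be local. Definition~\ref{def:local} applies to $\alpha^L$ for each fixed $L$, with the same $\Lambda$. We may therefore let $L\to\infty$ so slowly that $L=o(\log N)$ and there are $\beta$-piecewise spaces $\Z$ with
\begin{equation}\label{eq:Z}
\dim\Z\le\Lambda N,\qquad\nn{(I-P_\Z)J}\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:skill}\textup{(a)}]
The space $\Z_k=\K^k\Z$ is $\beta_k$-piecewise. Inserting $P_{\Z_k}+(I-P_{\Z_k})$ into $(\K^kJ)^*J$ gives
\[
s_k^{1/2}\le\nn{P_{\Z_k}J}+\nn{(I-P_\Z)J}.
\]
By Lemma~\ref{lem:local}(a), Lemma~\ref{lem:budget} applies to $Y=J$. It yields $a\sum_{|k|\le C\log N}s_k\le(1+o(1))\log N$. Use $s_{-k}=s_k$ and let $a\to h$ to obtain the first claim.

The nonzero eigenvalues of $P_\V-P_{\K\V}$ are $\pm\sin\theta_j$, so its trace norm is $2N\delta_1$. Hence $P_\V-P_{\K^k\V}$ has trace zero and trace norm at most $2kN\delta_1$. Therefore
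\begin{equation}\label{eq:linear}
1-s_k=N^{-1}\Tr\big(P_\V(P_\V-P_{\K^k\V})\big)\le k\delta_1,\qquad k\ge1.
\end{equation}
If $\delta_1\log N\le b$ along a subsequence, where $b>0$, then $\sum_{1\le k\le b^{-1}\log N}s_k\ge(1-o(1))\log N/(2b)$. The first claim forces $b\ge h$.
\end{proof}

\section{The sharp lower bound on principal angles}\label{sec:pi}

We now prove Theorem~\ref{thm:angle}(a). The plan is to compare the true dynamics with the unitary model $\mathbf{U}$, while weakly damping the part of the model that has lost track of the current cell. The information budget shows that little survives beyond $\log N/h$ steps. Fej\'er's inequality then limits how slowly the resulting correlation can begin to decay.

Suppose that $\liminf\delta_2\log N<\pi h$. Choose $\alpha$ with $a=h(F,\alpha)$, numbers $0<a'<a$ and $0<b<\pi$, and a subsequence along which
\begin{equation}\label{eq:contra}
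n\delta_2\le b,\qquad n:=\lceil\log N/a'\rceil .
\end{equation}
Take $L$, $\beta$ and $\Z$ as in \eqref{eq:Z}. We work in the Hilbert space of maps $Y:\mathbb{C}^N\to L^2$ with inner product $\langle\cdot,\cdot\rangle_N$, in which $J$ is a unit vector.

\subsection{A unitary and a projection}

With $\mathbf{U}$ as in \eqref{eq:polar}, define the unitary operator $\U Y=\K Y\mathbf{U}^*$.

\begin{lemma}\label{lem:speed}
Uniformly for $|k|\le n$, we have $\nn{\U^kJ-J}\le b|k|/n+o(1)$.
\end{lemma}

\begin{proof}
It suffices to treat $k\ge0$, where $\U^kJ-J=\sum_{j=0}^{k-1}\K^jE\mathbf{U}^{-j}$. Let $\Pi$ be the spectral projection of $\mathbf{C}$ for the angles with $\sin\theta_j>n^{-1/4}$. By \eqref{eq:contra}, its rank is at most $b^2Nn^{-3/2}$. For the other angles, $2(1-\cos\theta_j)=(1+o(1))\sin^2\theta_j$. Thus \eqref{eq:polar} gives $\nn{E(\mathbf{I}-\Pi)}\le(1+o(1))b/n$.

Let $\Pi'$ project onto the sum of the ranges of $\mathbf{U}^j\Pi$, $0\le j<n$. Its rank is $o(N)$ and $\|\U^kJ-J\|\le2$, so $\nn{(\U^kJ-J)\Pi'}=o(1)$. Also $\Pi\mathbf{U}^{-j}(\mathbf{I}-\Pi')=0$ for $0\le j<n$. Hence $\nn{(\U^kJ-J)(\mathbf{I}-\Pi')}\le k\nn{E(\mathbf{I}-\Pi)}$.
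\end{proof}

For $A\in\beta$, let $\Pi_A$ be the spectral projection of $J^*\one_AJ$ for $[1/L,1]$. Then
\begin{equation}\label{eq:list}
\sum_{A\in\beta}\Pi_A\le L\sum_{A\in\beta}J^*\one_AJ=L\,\mathbf{I}.
\end{equation}
The map $\R Y=\sum_{A\in\beta}\one_AY\Pi_A$ is an orthogonal projection, and it nearly fixes $J$. Indeed, $\|\one_AJ(\mathbf{I}-\Pi_A)\|^2\le1/L$, so decomposing along $\Z$ and $\Z^\perp$ gives
\begin{equation}\label{eq:pass}
\nn{(I-\R)J}^2\le\sum_{A\in\beta}\frac{\dim(\one_A\Z)}{LN}+\nn{(I-P_\Z)J}^2\le\frac\Lambda L+o(1)\to0 .
\end{equation}

\subsection{Damped evolution}

Fix $m\ge1$, put $\gamma=m/n$, and for $n\ge m$ define the contraction
\[
\T=\U^{-1}\big((1-\gamma)I+\gamma\R\big).
\]
The next two lemmas describe its action on $J$ at long and short times.

\begin{lemma}\label{lem:long}
$\displaystyle\limsup_{i\to\infty}\nn{\T^nJ}^2\le\frac{2a}{(a-a')m}$.
\end{lemma}

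\begin{proof}
Let $\R_k=\U^k\R\U^{-k}$, so that
\[
\R_kY=\sum_{A\in\beta}\one_{F^{-k}A}\,Y\,\Pi_{A,k},\qquad\Pi_{A,k}=\mathbf{U}^k\Pi_A\mathbf{U}^{-k}.
\]
For $S=\{k_1<\dots<k_p\}\subset\{0,\dots,n-1\}$, put $Y_S=\R_{k_p}\cdots\R_{k_1}J$. Let $S$ be random, containing each point independently with probability $\gamma$. Expanding the product gives $\T^nJ=\U^{-n}\mathbb{E}Y_S$. It therefore suffices to bound $\mathbb{E}\nn{Y_S}^2$.

\emph{Structure of $Y_S$.} For $w=(A_1,\dots,A_p)\in\beta\times\dots\times\beta$, let $\one_w$ be the indicator of $\bigcap_jF^{-k_j}A_j$, and let $\mathbf{M}_w=\Pi_{A_1,k_1}\cdots\Pi_{A_p,k_p}$. Then, by \eqref{eq:list},
\[
Y_S=\sum_w\one_wJ\mathbf{M}_w,\qquad\|\mathbf{M}_w\|\le1,\qquad\sum_w\mathbf{M}_w^*\mathbf{M}_w\le L^p\,\mathbf{I}.
\]
In particular,
\begin{equation}\label{eq:YS}
|Y_S(x)|\le|J(x)|,\qquad\|Y_S\|^2\le L^p .
\end{equation}
Obtain $\mathbf{M}_w'$ from $\mathbf{M}_w$ by deleting the singular values below $L^{-1/2}$. The ranks of the $\mathbf{M}_w'$ sum to at most $L^{p+1}N$. Let $\Z(S)$ be the sum of the ranges of the maps $\one_wJ\mathbf{M}_w'$. This space is $\beta_k$-piecewise for every $k\in S$. Since $\sum_w\nn{\one_wJ}^2=1$,
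\begin{equation}\label{eq:ZS}
\dim\Z(S)\le L^{p+1}N,\qquad\nn{(I-P_{\Z(S)})Y_S}\le L^{-1/2}.
\end{equation}

\emph{Inserting one more projection.} Put $e_k=\nn{(I-\R_k)Y_{S\cap[0,k)}}$. Projections are contractions, so $\nn{Y_S-Y_{S\cup\{k\}}}\le e_k$. With $\Z_k=\Z(S\cup\{k\})$, \eqref{eq:ZS} gives
\begin{equation}\label{eq:insert}
\nn{P_{\Z_k}Y_S}^2\ge\nn{Y_S}^2-2e_k^2-2/L,\qquad0\le k<n .
\end{equation}
By Pythagoras' theorem, $\sum_{k\in S}e_k^2=1-\nn{Y_S}^2\le1$. The event $k\in S$ is independent of $e_k$. Taking expectations, we find
\begin{equation}\label{eq:loss}
\frac1n\sum_{k=0}^{n-1}\mathbb{E}e_k^2\le\frac1{\gamma n}=\frac1m .
\end{equation}

\emph{Applying the budget.} Suppose that $|S|\le\sqrt L$, so that $L^{|S|+2}=e^{o(L)}$. By \eqref{eq:YS}, \eqref{eq:ZS} and Lemma~\ref{lem:local}(a), Lemma~\ref{lem:budget} applies to $Y_S$ and the $\Z_k$. Its error term is uniform over such $S$, because we may apply it to the worst $S$ for each $i$. Using \eqref{eq:insert} and $\log N\le a'n$, we obtain
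\[
(a-a')\nn{Y_S}^2\le\frac{2a}n\sum_{k=0}^{n-1}e_k^2+o(1).
\]
The event $|S|>\sqrt L$ has probability at most $m/\sqrt L\to0$, and $\nn{Y_S}\le1$ always. Taking expectations and using \eqref{eq:loss} completes the proof.
\end{proof}

\begin{lemma}\label{lem:short}
Let $c_k=\langle\T^kJ,J\rangle_N$. Uniformly for $0\le k\le n/m$,
\[
1-\operatorname{Re}c_k\le\Big(\frac12+\frac{2mk}n\Big)\Big(\frac{bk}n\Big)^2+o(1).
\]
\end{lemma}

\begin{proof}
Write $\mathcal{D}=I-\R$, so that $\T-\U^{-1}=-\gamma\U^{-1}\mathcal{D}$. Put
\[
\eta=\nn{\mathcal{D}J}+\max_{|j|\le k}\nn{\U^jJ-J}.
\]
By Lemma~\ref{lem:speed} and \eqref{eq:pass}, $\eta\le bk/n+o(1)$. Also $\nn{\mathcal{D}\U^jJ}\le\eta$ for $|j|\le k$. We use both telescoping identities
\[
\T^j-\U^{-j}=-\gamma\sum_{l=0}^{j-1}\T^{j-1-l}\U^{-1}\mathcal{D}\U^{-l}=-\gamma\sum_{l=0}^{j-1}\U^{l-j}\mathcal{D}\T^l .
\]
As $\gamma k\le1$, the first gives $\nn{\T^jJ-\U^{-j}J}\le\eta$ for $0\le j\le k$. Hence $\nn{\mathcal{D}\T^jJ}\le2\eta$. The second then gives
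\[
\big|c_k-\langle\U^{-k}J,J\rangle_N\big|\le\gamma\sum_{l=0}^{k-1}\big|\langle\mathcal{D}\T^lJ,\mathcal{D}\U^{k-l}J\rangle_N\big|\le2\gamma k\eta^2 .
\]
Finally, $1-\operatorname{Re}\langle\U^{-k}J,J\rangle_N=\frac12\nn{\U^{-k}J-J}^2\le\eta^2/2$.
\end{proof}

\subsection{The constant \texorpdfstring{$\pi$}{pi}}

Fej\'er's inequality \cite{fejer,hdlh} states that a nonnegative trigonometric polynomial $\sum_{|j|<r}u_je^{\mathrm{i}jx}$ with $u_0=1$ satisfies $|u_1|\le\cos(\pi/(r+1))$.

\begin{proof}[Proof of Theorem~\ref{thm:angle}\textup{(a)}]
Set $c_{-k}=\overline{c_k}$. A contraction has a unitary power dilation, so $(c_k)$ is positive definite on $\mathbb{Z}$. By \eqref{eq:polar} and \eqref{eq:contra},
\[
|c_{k+1}-c_k|\le\nn{\T J-J}\le\nn{E}+\gamma\le(\sqrt2\,b+m)/n .
\]
The piecewise linear functions taking the value $c_k$ at $k/n$ are thus uniformly Lipschitz. A subsequence converges locally uniformly to a continuous positive definite function $\varphi_m$ with $\varphi_m(0)=1$. By Bochner's theorem, $\varphi_m$ is the characteristic function of a probability measure $\mu_m$ on $\mathbb{R}$. Lemmas~\ref{lem:short} and~\ref{lem:long} give
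\[
1-\operatorname{Re}\varphi_m(t)\le(\tfrac12+2mt)b^2t^2\quad(0\le t\le1/m),\qquad
|\varphi_m(t)|^2\le\frac{2a}{(a-a')m}\quad(|t|\ge1).
\]
Divide the first inequality by $t^2/2$ and let $t\to0$. Fatou's lemma shows that $\int x^2\dd\mu_m\le b^2$.

The measures $\mu_m$ are therefore tight. Let $\mu$ be a weak limit point as $m\to\infty$, with characteristic function $\varphi$. Then $\int x^2\dd\mu\le b^2$, and $\varphi(t)=0$ for $|t|\ge1$. For each integer $r\ge2$, the sequence $\varphi(j/r)$ is positive definite and supported on $|j|<r$. It is thus the coefficient sequence of a nonnegative trigonometric polynomial, and
\[
1-\frac{b^2}{2r^2}\le\operatorname{Re}\varphi(1/r)\le\cos\frac\pi{r+1}.
\]
Letting $r\to\infty$ gives $b\ge\pi$, contrary to the choice of $b$.
\end{proof}

\section{Optimal dictionaries}\label{sec:construct}

To attain the bound, we cut orbits into segments of about $n$ steps. At the junction of two segments, the dictionary resolves the itineraries of both, which takes about $e^{2hn}$ functions. Along each segment it rotates from one junction space to the next, through a total angle of at most $\pi/2$. The angle per step times the logarithm of the size is then $(\pi/2n)(2hn)=\pi h$.

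\begin{proposition}\label{prop:construct}
Let $\alpha$ be a partition, let $a>h(F,\alpha)$, and let $\mathcal{G}\subset L^2$ be finite. For all large $n$ there are $\alpha$-piecewise spaces $\V$ and $\widetilde\V$ with
\begin{align*}
\theta_{\max}(\V,\K\V)&\le\frac\pi{2n},&\log\dim\V&=2an+O(\log n),\\
\delta_1(\widetilde\V)&\le\frac1n,&\log\dim\widetilde\V&=an+O(\log n).
\end{align*}
As $n\to\infty$, we have $\int(\rho_\V-2)_+\dd\omega\to0$ and $\dist(g,\V)\to0$ for all $g\in\mathcal{G}$. The same holds for $\widetilde\V$.
\end{proposition}

\subsection{Towers and rotations}

The proof uses two lemmas. The first is an entropy count for a two-height tower of the kind introduced by Alpern \cite{alpern}.

\begin{lemma}\label{lem:tower}
Let $a'>h(F,\alpha)$. For each $n$ there is a set $B$ of positive measure whose first return time takes only the values $n$ and $n+1$. Partition $B$ according to the return time and the $\alpha$-itinerary before the return. As $n\to\infty$, some family of at most $e^{a'n}$ of these cells covers a fraction $1-o(1)$ of $B$.
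\end{lemma}

\begin{proof}
The map $F$ is aperiodic, so some set of positive measure has all return times at least $n^2$. By ergodicity, the tower over this set covers $\X$. Every integer at least $n^2$ is a sum of copies of $n$ and $n+1$. Cut each column accordingly, and let $B$ be the union of the bases of the pieces. Then $1/(n+1)\le\omega(B)\le1/n$.

Fix $h(F,\alpha)<a''<a'$ and $0<\epsilon<1$. By (T1), a union $X'$ of at most $e^{a''(n+1)}$ cells of $\alpha^{n+1}$ has measure $1-o(1)$. Let $B'$ be the set of $x\in B$ with $F^tx\notin X'$ for all $0\le t<\epsilon n$. The corresponding sets $F^tB'$ are disjoint, so $\epsilon n\,\omega(B')=o(1)$ and $\omega(B')=o(\omega(B))$. The cell of a point of $B\setminus B'$ is determined by its return time, a number $t<\epsilon n$, its first $t$ symbols, and a cell of $X'$. The number of possibilities is at most $2(\epsilon n+1)|\alpha|^{\epsilon n}e^{a''(n+1)}$. This is below $e^{a'n}$ for small $\epsilon$ and large $n$.
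\end{proof}

\begin{lemma}\label{lem:rotate}
Any two subspaces $\W(0),\W(1)$ of equal finite dimension are joined by subspaces $\W(s)\subset\W(0)+\W(1)$, $0\le s\le1$, of the same dimension, such that $\theta_{\max}(\W(s),\W(s'))\le\frac\pi2|s-s'|$. Their projections satisfy
\[
P(s)\le P(0)+P(1),\qquad I-P(s)\le(I-P(0))+(I-P(1)).
\]
\end{lemma}

\begin{proof}
Let $(u_j,v_j)$ be pairs of principal vectors, with $\langle u_j,v_j\rangle=\cos\phi_j$. The spaces $\operatorname{span}\{u_j,v_j\}$ are mutually orthogonal. Put $f_j(s)=u_j$ if $\phi_j=0$, and otherwise
\[
f_j(s)=xu_j+yv_j,\qquad x=\frac{\sin((1-s)\phi_j)}{\sin\phi_j},\quad y=\frac{\sin(s\phi_j)}{\sin\phi_j}.
\]
Thus $f_j(s)$ is $u_j$ rotated through $s\phi_j$. Let $\W(s)$ be the span of the $f_j(s)$. The angles between $\W(s)$ and $\W(s')$ are $|s-s'|\phi_j$.

Since $x^2+y^2+2xy\cos\phi_j=1$ and $\phi_j\le\pi/2$, we have $x^2+y^2\le1$. Hence $|\langle g,f_j(s)\rangle|^2\le|\langle g,u_j\rangle|^2+|\langle g,v_j\rangle|^2$ for every $g$, which gives the first inequality. In each plane, the unit normal to $f_j(s)$ is the same combination of the normals to $u_j$ and $v_j$. This gives the second inequality on the planes, and it is trivial on their orthogonal complement.
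\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Proposition~\ref{prop:construct}]
Choose $h(F,\alpha)<a'<a$ and take $B$ from Lemma~\ref{lem:tower}. Denote its cells by $u,v,w$, and the return time on $v$ by $r_v$. The return map $\Phi:B\to B$ is invertible and preserves $\omega$. The levels $F^tv$, $0\le t<r_v$, partition $\X$, and each lies in one cell of $\alpha$.

\emph{Step 1: matching dimensions.} For a pair $e=(u,v)$, put $B_e=\Phi(u)\cap v$ and $p_e=\omega(B_e)/\omega(B)$. These weights form a circulation:
\[
\sum_up_{(u,v)}=\omega(v)/\omega(B)=\sum_wp_{(v,w)}.
\]
By Lemma~\ref{lem:tower}, a set $\mathcal{E}$ of at most $e^{2a'n}$ pairs has total weight $1-o(1)$.

Let $D=e^{2an}$. The circulations $z$ with $\lfloor Dp_e\rfloor\le z_e\le\lceil Dp_e\rceil$ form a polytope containing $Dp$. Its vertices are integral, because the incidence matrix of a directed graph is totally unimodular \cite{schrijver}. Choose a vertex $z$ minimizing $\sum_{e\notin\mathcal{E}}z_e$. Then $z_e=0$ whenever $p_e=0$, and
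\begin{equation}\label{eq:round}
\sum_e|z_e-Dp_e|\le|\mathcal{E}|+2D\sum_{e\notin\mathcal{E}}p_e=o(D).
\end{equation}

\emph{Step 2: the junction space.} Let $\kappa=(2n+3)|\mathcal{G}|$. Call $e$ \emph{good} if $e\in\mathcal{E}$ and $z_e\ge\kappa$. The other pairs have total weight at most $o(1)+\kappa|\mathcal{E}|/D=o(1)$.

Choose $\W_e\subset L^2(B_e)$ of dimension $z_e$ as follows. By nonatomicity, if $p_e>0$ then $L^2(B_e)$ contains an infinite orthonormal sequence of functions of constant modulus on $B_e$. If $e$ is not good, let $\W_e$ be spanned by $z_e$ of them. If $e$ is good, let $\W_e$ contain $z_e-\kappa$ of them, together with the functions $\one_{B_e}\K^tg$ for $g\in\mathcal{G}$ and $|t|\le n+1$.

Put $\W=\bigoplus_e\W_e$, and for any finite-dimensional space write $k_\W=(\dim\W)\rho_\W$. By \eqref{eq:round},
\begin{equation}\label{eq:flat}
\int_B\Big|k_\W-\frac D{\omega(B)}\Big|\dd\omega\le\sum_e|z_e-Dp_e|+2\kappa|\mathcal{E}|=o(D).
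\end{equation}

\emph{Step 3: rotation.} For each cell $v$, define two subspaces of $L^2(v)$,
\[
\W_v(0)=\bigoplus_u\W_{(u,v)},\qquad\W_v(1)=\K^{r_v}\bigoplus_w\W_{(v,w)}.
\]
They have equal dimension because $z$ is a circulation. Join them by Lemma~\ref{lem:rotate}, and set
\[
\V=\bigoplus_v\bigoplus_{t=0}^{r_v-1}\K^{-t}\W_v(t/r_v).
\]
The summand indexed by $(v,t)$ is supported on $F^tv$, so $\V$ is $\alpha$-piecewise. Since $\bigoplus_v\W_v(0)=\W=\bigoplus_v\K^{-r_v}\W_v(1)$, we have
\[
\V=\bigoplus_v\bigoplus_{t=1}^{r_v}\K^{-t}\W_v\Big(\frac t{r_v}\Big),\qquad
\K^{-1}\V=\bigoplus_v\bigoplus_{t=1}^{r_v}\K^{-t}\W_v\Big(\frac{t-1}{r_v}\Big).
\]
The sets $F^tv$, $1\le t\le r_v$, are disjoint. Comparing the two sums term by term gives
\[
\theta_{\max}(\V,\K\V)=\theta_{\max}(\K^{-1}\V,\V)\le\pi/(2n).
\]

\emph{Step 4: size and density.} We have $N=\dim\V=\sum_vr_v\int_vk_\W\dd\omega$ and $\sum_vr_v\omega(v)=1$. So \eqref{eq:flat} gives $N=(1+o(1))D/\omega(B)$, and $\log N=2an+O(\log n)$. For $x\in v$ and $0\le t<r_v$, the first projection inequality of Lemma~\ref{lem:rotate} gives
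\[
k_\V(F^tx)\le k_\W(x)+k_\W(\Phi x).
\]
By \eqref{eq:flat}, $\int(k_\V-2D/\omega(B))_+\dd\omega=o(nD)=o(N)$. Hence $\int(\rho_\V-2)_+\dd\omega\to0$.

\emph{Step 5: approximation.} Let $g\in\mathcal{G}$. The second projection inequality gives
\[
\dist(g,\V)^2\le\sum_v\sum_{t=0}^{r_v-1}\Big(\dist(\one_v\K^tg,\W_v(0))^2+\dist(\one_v\K^tg,\W_v(1))^2\Big).
\]
Let $B''$ be the union of the $B_e$ that are not good. The restriction of $\K^tg$ to $v\setminus B''$ lies in $\W_v(0)$. Its restriction to $v\setminus\Phi^{-1}B''$ lies in $\W_v(1)$, since $|t-r_v|\le n+1$. Therefore $\dist(g,\V)^2\le2\int_{X''}|g|^2\dd\omega$, where $X''$ is the part of the tower above $B''\cup\Phi^{-1}B''$. As $\omega(X'')\le2(n+1)\omega(B'')=o(1)$, the distance tends to zero.

\emph{Step 6: the space $\widetilde\V$.} Repeat Step 2 with single cells $v$ in place of pairs. Take $D=e^{an}$, $z_v=\lfloor D\omega(v)/\omega(B)\rfloor$, and for $\mathcal{E}$ the family in Lemma~\ref{lem:tower}. Then \eqref{eq:round} and \eqref{eq:flat} still hold. With the resulting spaces $\widetilde\W_v\subset L^2(v)$, put
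\[
\widetilde\V=\bigoplus_v\bigoplus_{t=0}^{r_v-1}\K^{-t}\widetilde\W_v .
\]
Steps 4 and 5 apply with the terms involving $\Phi$ omitted. The operator $\K$ maps every summand with $t\ge1$ into $\widetilde\V$. So at most a fraction $1/n$ of the angles are nonzero, and $\delta_1\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:angle}\textup{(b)} and~\ref{thm:skill}\textup{(b)}]
Take increasing partitions $\alpha_l$ that generate the $\sigma$-algebra, increasing finite sets $\mathcal{G}_l$ with dense union, and $a_l=h+1/l$. Apply Proposition~\ref{prop:construct} with $l=l(n)\to\infty$ so slowly that all its errors tend to zero. Both resulting sequences are complete and have uniformly integrable densities. For each $l$ they are eventually $\alpha_l$-piecewise, so they are local by Lemma~\ref{lem:local}(b).

The first has $\delta_\infty\le\pi/(2n)$ and $\log N=(2h+o(1))n$. With Theorem~\ref{thm:angle}(a), this gives $\delta_\infty\log N\to\pi h$. The second has $\delta_1\le1/n$ and $\log N=(h+o(1))n$. For $h>0$ and $C\ge1/h$, \eqref{eq:linear} then gives $\sum_{1\le k\le C\log N}s_k\ge(1-o(1))n/2$. These bounds match Theorem~\ref{thm:skill}(a).
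\end{proof}

\section{Example: Arnold's cat map}\label{sec:example}

Let $F(x_1,x_2)=(2x_1+x_2,\,x_1+x_2)$ on $\mathbb{R}^2/\mathbb{Z}^2$ with Lebesgue measure. Here $h=\log\frac{3+\sqrt5}2$ and $\pi h\approx3.02$. Fourier and spline dictionaries are local, and so are their PAD truncations to any fixed fraction of the modes. All of them have $\delta_2\ge(\pi h-o(1))/\log N$. At $\epsilon=0.1$, the leading-order size $e^{\pi h/\epsilon}$ already exceeds $10^{13}$. This figure only indicates the scale, since we give no rate for the $o(1)$ term.

The example also shows that locality cannot be dropped. If $g$ is a nonconstant Fourier mode, then $g,\K g,\dots,\K^{N-1}g$ are orthonormal. Their span has $\rho_\V=1$ and a single nonzero angle, so $\delta_2=N^{-1/2}$. By Theorem~\ref{thm:angle}, this delay dictionary is not local.

Invertibility is needed for Theorem~\ref{thm:angle}(b). If $\K$ is an isometry that is not onto, as for the doubling map, choose a unit vector $g$ orthogonal to its range. For every complete sequence, $P_\V g\to g$ while $g\perp\K\V$. Hence $\theta_{\max}\to\pi/2$.

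\section{Conclusion}

For invertible ergodic systems of finite entropy, the best invariance attainable by local dictionaries is $(\pi h+o(1))/\log N$. When $h>0$, halving the certified one-step error therefore requires squaring the size of an optimal local dictionary, to leading exponential order. Neither adapting the dictionary to the dynamics nor pruning it to a fixed fraction avoids this cost. Faster convergence must come from giving up locality, for example by using time delays or by keeping a vanishing fraction of the modes.

The results have limitations. They are asymptotic, and they concern $L^2$ of an invariant measure, not reproducing kernel Hilbert spaces. They constrain a dictionary as a whole, so an individual observable may be forecast much better. The optimal dictionaries are built from $F$ and are only measurable. Learning them from snapshots, and obtaining finite-$N$ versions of the bounds for hyperbolic systems, are natural next problems.

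\end{document}
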